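\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}
\title{Communication-Efficient Gradient Coding with Local Decoding for Any Number of Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Communication-efficient gradient coding lets a server recover a sum of gradients from $n$ workers when $s$ of them straggle and every message is shortened by a factor $m$. Kadhe, Koyluoglu, and Ramchandran [ISIT 2020] attain the optimal computation load with a decoder that reads only $mn/(s+m)$ messages. However, their construction requires $s+m$ to divide $n$, and the optimal codes published for general $n$ are decoded from all $n-s$ messages. In this paper, we remove the divisibility condition. For every $n$, we construct a code with exactly optimal load whose decoder, for any $s$ stragglers, reads
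$mn/(s+m)+\Oh(m\min\{m,\log(2+s/m)\})$
messages. The first term is a lower bound for every linear code with this load. For fixed $m$, which includes classical gradient coding, this determines the number of messages up to an additive constant and the decoding complexity up to a constant factor. We also give a simpler scheme that accepts any linear code and has a logarithmic overhead with a small constant.
\end{abstract}

\section{Introduction}
Large models are commonly trained by dividing the data among worker machines. In each iteration, the workers evaluate gradients on their data and a parameter server adds the results. An iteration can be held up by slow workers, called \emph{stragglers}, and by the time needed to transmit long gradients.

Gradient coding~\cite{Tandon} deals with stragglers by replicating the data. Ye and Abbe~\cite{YeAbbe} showed that replication can also shorten the messages. Suppose that each of $n$ workers holds $l$ out of $k$ datasets. They proved that a linear scheme can tolerate $s$ stragglers and shorten gradients of length $d$ by a factor $m$ if and only if $l/k\geq N/n$, where $N=s+m$. Their decoder combines all $n-s$ surviving messages.

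Kadhe, Koyluoglu, and Ramchandran~\cite{KKR} obtained the same trade-off with a much lighter decoder. Their framework, CommFR-GC, splits the workers into groups of size $N$ and runs a linear code of length $N$ in each group. With a maximum distance separable (MDS) code, the server needs only $m$ messages per group.

The limitation of their main theorem~\cite[Theorem~1]{KKR} is the hypothesis $N\mid n$, which was recently highlighted again in~\cite{Munim}. Write $n=pN+r$ with $0\leq r<N$. An immediate remedy is to add the $r$ spare workers to one group and to use the Ye--Abbe code there. The server then reads $pm+r$ messages. This loses the advantage of CommFR-GC in the regime where it is largest. If $s$ is a constant fraction of $n$ and $m$ is fixed, then $pm$ is bounded, while $r$ can be of order $n$. Our goal is to keep that advantage for every $n$, with no loss in load, communication, or straggler tolerance.

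{\bf Our Contributions:} We present {\bf Comm}unication-Efficient {\bf M}ulti{\bf l}evel {\bf G}radient {\bf C}oding \emph{(CommML-GC)}. It meets the Ye--Abbe trade-off with equality for every $n\geq N$, and its decoder reads
\[
pm+\Oh\big(m\min\{m,\log(1+r/m)\}\big)
\]
messages and performs $\Oh((p+m)d)$ operations on them (Theorem~\ref{thm:main}). Thus the overhead $r$ is replaced by a quantity that is at most $\Oh(m^2)$, regardless of $n$ and $s$. For fixed $m$, the number of messages is optimal up to an additive constant, and the decoding complexity is order-optimal (Corollary~\ref{cor:opt}). In the regime described above, the decoding complexity falls from order $nd$ to order $d$.

The constant in Theorem~\ref{thm:main} is large. We therefore give a second scheme, which extends~\cite[Theorem~1]{KKR} to every $n$ for an arbitrary linear code of dimension $m$. It reads at most $m(p+1+2\log_2 r)$ messages (Theorem~\ref{thm:any}).

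{\bf Related Work:} Fractional repetition goes back to~\cite{Tandon}. The cyclic and polynomial codes of~\cite{Tandon,Halbawi,Raviv,YeAbbe,Jahani} need no divisibility, but their decoders use $n-s$ messages. We borrow from~\cite{Halbawi,Raviv,YeAbbe,Jahani} the idea of a polynomial that vanishes at the workers lacking a dataset. In particular, the part of our scheme called the core uses the polynomial encoding of~\cite{Jahani}. For $m=1$, the binary codes of~\cite{Charalambides} drop divisibility by allowing unequal loads, and binary cyclic codes are studied in~\cite{Ouazzou}. A binary code decoded by plain summation needs the selected workers to partition the data, which at the optimal load forces $N\mid n$. The schemes of~\cite{Munim} and~\cite{Ramamoorthy} use approximate recovery and server feedback, respectively. We use neither.

Our second scheme rests on a graph whose edges are covered evenly by spanning trees. Such graphs are known as strongly balanced~\cite{Rucinski}. Workers are also identified with edges in the approximate codes of~\cite{Glasgow}, where the datasets are vertices rather than spanning trees.

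\section{Problem Setup}

\subsection{Distributed Training}
Consider one iteration of a gradient method for a model with $d$ parameters. The current batch is divided into $k$ datasets of equal size. Dataset $j$ determines a \emph{partial gradient} $g_j\in\R^d$, and the server needs $\sum_j g_j$ to update the model. We treat the partial gradients as arbitrary vectors.

\subsection{Gradient Coding}
We use the model of~\cite{YeAbbe,KKR}, and assume $m\mid d$ by padding with zeros. A scheme \emph{achieves the triple} $(l,m,s)$ if
\begin{enumerate}
\item each of the $n$ workers holds $l$ datasets;
\item each worker sends one message in $\R^{d/m}$, a fixed linear function of the partial gradients it holds; and
\item for any set of at most $s$ stragglers, $\sum_j g_j$ is a linear function of the messages of the other workers, called the \emph{survivors}.
\end{enumerate}
By~\cite{YeAbbe}, a triple is achievable exactly when
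\begin{equation}\label{eq:tradeoff}
\frac{l}{k}\geq\frac{s+m}{n}.
\end{equation}
Our interest is in the cost of decoding when equality holds.

\begin{definition}
The \emph{access cost} $R$ of a scheme is the largest number of messages that its decoder reads, over all sets of at most $s$ stragglers. Its \emph{decoding complexity} is the largest number of scalar reads and arithmetic operations applied to the messages. Its \emph{setup cost} is the number of operations needed to find the decoding coefficients from the set of stragglers.
\end{definition}

All schemes below cut the gradients into $d/m$ blocks of length $m$ and treat the blocks identically. We describe them for one block, so that $g_j\in\R^m$ and each message is a real number.

{\bf Coding Scheme in~\cite{KKR}:} Let $G$ generate a real $[N,K,\delta]$ code, and let $m=K$. A \emph{repetition group} consists of $N$ workers that hold the same $l$ datasets. Its $x$-th worker sends the inner product of the $x$-th column of $G$ with the sum of these $l$ partial gradients. When $N\mid n$ and $n\mid kN$, a system of $n/N$ repetition groups achieves $(kN/n,K,\delta-1)$ \cite[Theorem~1]{KKR}. An MDS code gives equality in~\eqref{eq:tradeoff}.

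\section{Communication-Efficient Multilevel Gradient Coding (CommML-GC)}
\label{sec:ml}
Let $N=s+m\leq n$, let $l=kN/n$ be an integer, and write $n=pN+r$ with $0\leq r<N$. If $r=0$, we use $p$ repetition groups with a common $[N,m]$ MDS code. If $r>0$, we use $p-1$ such groups. The remaining $n'=N+r$ workers and $k'=ln'/N$ datasets form the \emph{last group}.

A worker of the last group holds most of its datasets, so we specify the datasets that it \emph{omits}. It must omit $h=k'-l$ of them, where
\begin{equation}\label{eq:h}
n'h=rk',\qquad 1\leq h<k'/2.
\end{equation}
We number these datasets $1,\dots,k'$ and write $g$ for the sum of their partial gradients. We need a simple assignment rule.

\begin{lemma}\label{lem:deal}
Suppose that integers $0\leq z_j\leq q$ sum to $qh$. Then there are sets $Z_j\subseteq\{1,\dots,q\}$ with $|Z_j|=z_j$ such that each of $1,\dots,q$ lies in exactly $h$ of the sets.
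\end{lemma}
\begin{IEEEproof}
Repeat the list $1,\dots,q$ a total of $h$ times, and cut it into consecutive runs of lengths $z_1,z_2,\dots$.
\end{IEEEproof}

\subsection{CommML-GC Framework}
We arrange the last group as a \emph{core} followed by \emph{levels} of geometrically increasing size. The messages of a level depend on only $\Oh(m)$ numbers. The number of workers of a level that omit a dataset varies with the dataset, and this imbalance is cancelled by the adjacent levels. The design ensures that the server can obtain each equation it needs from two adjacent levels.

\noindent{\bf 1. Multilevel Placement Scheme:}
Set $\tau=824m$ and $w=2\tau$. If $r<36w$, there are no levels. The whole last group is then the core, and Lemma~\ref{lem:deal} lets each dataset $j$ be omitted by $r_j=r$ workers.

Suppose now that $r\geq36w$. Write
\begin{equation}\label{eq:digits}
r=r_0+\sum_{i=1}^J b_iw_i,\qquad w_i=2^{i-1}w,
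\end{equation}
with integers $2w\leq r_0<3w$ and $34\leq b_i\leq101$. To find this expansion, start from $\rho=\lfloor r/w\rfloor-2\geq34$. If $\rho\leq101$, take it as the last digit. Otherwise take the digit $b\in\{34,35\}$ with the parity of $\rho$, and continue with $(\rho-b)/2\geq34$. Note that $J\leq\log_2(r/m)$.

Put $x_{J+1}=0$. For $i=J,\dots,1$, define integers $x_i$ and $q_i$ by
\begin{equation}\label{eq:q}
(q_i+30)h=b_ik'+x_i-2x_{i+1},\qquad h\leq x_i<2h,
\end{equation}
and let $X_i=\{1,\dots,x_i\}$, with $X_{J+1}=\emptyset$. By~\eqref{eq:h}, we have $q_i\geq2b_i-33\geq b_i+1$.

Level $i$ consists of \emph{classes} of workers. The workers of a class omit the same datasets.
\begin{enumerate}
\item There are three \emph{marker classes}, or \emph{markers}, of $10w_i$ workers each. They omit the datasets in the intervals
\[
(0,h],\qquad (x_i-h,x_i],\qquad (x_{i+1}-h,x_{i+1}],
\]
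respectively. For $i=J$, the third interval is $(0,h]$.

\item The \emph{label} of dataset $j$ in level $i$ is the set $A$ of markers that omit it. We consider only labels that occur. The set $X_i$ is the union of the first two intervals, and for $i<J$ the set $X_{i+1}$ is the union of the first and third. Hence
\begin{align}
\omega_i(A)&=b_i+\one_{X_i}(j)-2\cdot\one_{X_{i+1}}(j),\label{eq:omega}\\
z_i(A)&=\omega_i(A)-10|A|\label{eq:z}
\end{align}
depend only on the label. They satisfy $0\leq z_i(A)\leq b_i+1$.

\item There are $q_i$ \emph{bulk classes} of $w_i$ workers each, numbered $1,\dots,q_i$. A dataset $j$ with label $A$ is omitted by a set $Z_{ij}$ of $z_i(A)$ bulk classes. These sizes are at most $q_i$ and sum to $q_ih$ by~\eqref{eq:q}. We choose the sets by Lemma~\ref{lem:deal}.
\end{enumerate}
Thus every worker of level $i$ omits $h$ datasets, and a dataset with label $A$ is omitted by $w_i\omega_i(A)$ workers of that level.

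The core consists of the other $n_0=n'-\sum_iw_i(q_i+30)$ workers, numbered $1,\dots,n_0$. Multiplying~\eqref{eq:q} by $w_i$, summing, and using~\eqref{eq:h} and~\eqref{eq:digits} gives
\[
n_0h=r_0k'-wx_1 .
\]
In particular, $n_0\geq2r_0-2w\geq r_0$. By Lemma~\ref{lem:deal}, we can let dataset $j$ be omitted by
\[
r_j=r_0-w\one_{X_1}(j)
\]
core workers, with each core worker omitting $h$ datasets.

\noindent{\bf 2. Encoding Scheme (Worker Side):}
\begin{enumerate}
\item Let $P_j$ be the polynomial of degree less than $m+r_j$ that vanishes at the core workers omitting $j$ and satisfies $(P_j(-1),\dots,P_j(-m))=g_j$. Put $P=\sum_jP_j$. Core worker $x$ sends $P(x)$.

\item For each level $i$ and label $A$, define the $\R^m$-valued polynomial
\[
F_{i,A}(t)=\sum_{j\text{ with label }A}g_j\prod_{c\in Z_{ij}}(1-t/c).
\]
Its degree is at most $z_i(A)\leq102$, and $F_{i,A}(0)$ is the sum of the partial gradients with label $A$. The \emph{state} $\sigma_i$ of level $i$ is the list of coefficients of these polynomials. It has at most $8\cdot103m=\tau$ entries.

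\item Each class has a \emph{view}. The view of bulk class $c$ is the list of the values $F_{i,A}(c)$ over all labels $A$. The view of marker $a$ is the list of coefficients of all $F_{i,A}$ with $a\notin A$.

\item Let $P^+\in\R^w$ list the coefficients of $P$ in the degrees $m+r_0-w,\dots,m+r_0-1$. We append $P^+$ to the views of the first two markers of level~1. Datasets in $X_1$ contribute nothing to $P^+$, and these two markers omit only datasets in $X_1$.

\item A worker $x$ outside the core sends the inner product of the view of its class with its own vector $\theta_x$. All entries of these vectors are drawn once, as independent standard normal variables.
\end{enumerate}
No message depends on a dataset that its sender omits. With probability one, the entries of the $\theta_x$ are algebraically independent over $\Q$. We assume this from now on.

\noindent{\bf 3. Decoding Scheme (Server Side):}
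\begin{enumerate}
\item At least $N-s=m$ positions of the MDS code are free of stragglers in all repetition groups at once. The server takes $m$ such positions, adds the messages in each position across the groups, and solves one $m\times m$ system. This gives the gradient sum of all repetition groups.

\item The last group has at least $n'-s=r+m$ survivors. If there are no levels, the server interpolates $P$ from $r+m$ of them and evaluates it to get $g$.

\item Otherwise, regard the core as level $0$. For $1\leq i\leq J$, let \emph{window} $i$ be the union of levels $i-1$ and $i$. Let $\Gamma_i$ be the space of all $\gamma\in\R^m$ for which the linear form $\langle\gamma,g\rangle$ is a linear combination of the surviving messages of window $i$. The server picks a basis of $\R^m$ from $\Gamma_1\cup\dots\cup\Gamma_J$, computes the corresponding $m$ forms, and solves for $g$.
\end{enumerate}

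\noindent{\bf Example:} Suppose that the survivors of the last group are the $r$ workers that omit dataset $j$, together with $m$ others. In each level, the intact classes reveal the state except for one vector, the sum over the label of $j$. That vector is $g$ minus known terms. Each additional survivor in a level $i\geq2$ therefore yields an equation for $g$ from level $i$ alone. For other straggler patterns, different levels may point to incompatible labels. The markers ensure that such a disagreement either lets one window decode $g$ or uses up many stragglers.

\subsection{Trade-Off Characterization}
The main step is to show that the windows always supply enough equations.

\begin{lemma}\label{lem:key}
If $r\geq36w$ and the last group has at least $r+m$ survivors, then $\Gamma_1+\dots+\Gamma_J=\R^m$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
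Let $m\geq1$, $s\geq0$, $N=s+m\leq n$, and $n\mid kN$. Write $n=pN+r$ with $0\leq r<N$. With probability one, CommML-GC achieves the triple $(kN/n,m,s)$ with access cost
\begin{equation}\label{eq:main}
R\leq pm+Cm\min\{m,\log_2(1+r/m)\},
\end{equation}
where $C=6\cdot10^4$. Its decoding complexity is $\Oh((p+m)d)$, and its setup cost is $\Oh(n+Nm^2)$.
\end{theorem}
\begin{IEEEproof}
Every worker holds $l$ datasets and sends one number per block. The decoder is correct by Lemma~\ref{lem:key}. It reads $m$ messages from each repetition group. These groups together cost $\Oh(pm+m^2)$ operations per block and $\Oh(n+m^3)$ for setup. This settles the case $r=0$, and it remains to treat the last group.

If $0<r<36w$, the server reads $m+r$ messages there. We have $r\leq m\log_2(1+r/m)$ when $r\leq m$, and $r<36w<Cm$ in any case. This gives~\eqref{eq:main}. Interpolation costs $\Oh(m^2)$ per block and $\Oh(m^3)$ for setup.

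Let $r\geq36w$. The vector $g$ and the messages of window $i$ are linear functions of $(\sigma_1,P)$ if $i=1$, and of $(\sigma_{i-1},\sigma_i,P^+)$ otherwise. Each of these lists has at most $8\tau$ entries. Hence the surviving messages of a window are spanned, as linear forms, by at most $8\tau$ of them. The server reads only these. The chosen basis of $\R^m$ comes from at most $\min\{m,J\}$ windows, so at most $8\tau\min\{m,J\}$ messages are read. This gives~\eqref{eq:main}. Each of the $m$ forms combines at most $8\tau$ messages, so one block costs $\Oh(m^2)$ operations.

For the setup, express in advance the messages of each window and the entries of $g$ in a basis of their span, which has dimension $\Oh(m)$. Gaussian elimination finds the spanning messages and a basis of $\Gamma_i$ with $\Oh(m^2)$ operations per worker of the window. Selecting the basis of $\R^m$ costs $\Oh(Jm^3)$. The total is $\Oh(Nm^2)$.
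\end{IEEEproof}

\begin{remark}
The triple in Theorem~\ref{thm:main} meets~\eqref{eq:tradeoff} with equality. Its achievability is due to~\cite{YeAbbe}; the new assertions are the access cost and the decoding complexity. For $r=0$, the scheme is CommFR-GC and~\eqref{eq:main} reads $R\leq mn/N$. With precomputed coefficients, a worker encodes in $\Oh(ld)$ operations, as in~\cite{YeAbbe,KKR}.
\end{remark}

\section{Analysis}
We first compare Theorem~\ref{thm:main} with a lower bound, and then turn to arbitrary linear codes.

\subsection{Decoding Complexity}
The following bound comes from the usual double count.

\begin{proposition}\label{prop:lower}
Every scheme that achieves $(kN/n,m,s)$ has access cost at least $mn/N$ and decoding complexity at least $dn/N$.
\end{proposition}
\begin{IEEEproof}
Fix a set of stragglers. When all partial gradients other than $g_j$ vanish, the decoder outputs $g_j\in\R^d$. It must therefore read at least $d$ numbers from workers that hold dataset $j$. Sum over $j$. Each number read is counted $l$ times, so at least $kd/l=dn/N$ numbers are read. A message contains $d/m$ numbers.
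\end{IEEEproof}

\begin{corollary}\label{cor:opt}
Among schemes with equality in~\eqref{eq:tradeoff}, the smallest access cost is
\[
\frac{mn}{s+m}+\Oh(m^2).
\]
If $m=\Oh(n/(s+m))$, the smallest decoding complexity is $\Theta(dn/(s+m))$. In particular, for $m=1$ these quantities are $n/(s+1)+\Oh(1)$ and $\Theta(dn/(s+1))$, for all $n>s$.
\end{corollary}

\begin{remark}
When $m$ grows and $p$ stays bounded, a factor of order at most $\min\{m,\log(2+s/m)\}$ separates~\eqref{eq:main} from Proposition~\ref{prop:lower}. We do not know whether it is necessary. Also, our results concern exact arithmetic. We do not bound condition numbers.
\end{remark}

\subsection{Arbitrary Linear Codes}
CommFR-GC can be run with any linear code. This feature also extends to every $n$, with a logarithmic overhead. In the last group we rescale the coordinates of the code, which preserves its length, dimension, and minimum distance.

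\begin{theorem}\label{thm:any}
Let $n=pN+r$ with $p\geq1$ and $1\leq r<N$, and let $n\mid kN$. Any real $[N,K,\delta]$ code, with almost every rescaling of its coordinates in the last group, yields a scheme that achieves $(kN/n,K,\delta-1)$ with
\[
R\leq K\big(p+1+2\lfloor\log_2r\rfloor\big).
\]
For each block, the decoder adds and subtracts messages and solves at most two $K\times K$ systems.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:any}.
\end{IEEEproof}

\begin{table}[!t]
\renewcommand{\arraystretch}{1.1}
\caption{Bounds on the access cost at the optimal load, for $k=n$.}
\label{tab:cmp}
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$n$ & $s$ & $m$ & \cite{YeAbbe} & $pm+r$ & Thm.~\ref{thm:any} & Prop.~\ref{prop:lower}\\
\hline\hline
1000 & 100 & 1 & 900 & 100 & 22 & 10\\ \hline
1000 & 210 & 2 & 790 & 160 & 38 & 10\\ \hline
1000 & 348 & 2 & 652 & 304 & 38 & 6\\ \hline
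30000 & 5000 & 10 & 25000 & 5000 & 300 & 60\\ \hline
\end{tabular}
\end{table}

{\bf Comparison with~\cite{YeAbbe,KKR}:} Table~\ref{tab:cmp} evaluates the bounds for parameters with $N\nmid n$, to which~\cite[Theorem~1]{KKR} does not apply. The column $pm+r$ is the combination of~\cite{KKR} and~\cite{YeAbbe} described in the introduction, and Theorem~\ref{thm:any} is used with an MDS code. At these sizes, Theorem~\ref{thm:any} is the better of our two bounds. Theorem~\ref{thm:main} shows that, for fixed $m$, even logarithmic growth of the overhead can be avoided.

\appendices

\section{Proof of Lemma~\ref{lem:key}}
\label{app:key}
We use a standard dimension count, which limits the number of workers that send zero although their views are nonzero.

\begin{lemma}\label{lem:generic}
Let $u\in\R^e$ be nonzero, and let $Q$ be a set of workers outside the core. Suppose that for every $x\in Q$ there is a rational matrix $B_x$ with $B_xu\neq0$ and $\langle\theta_x,B_xu\rangle=0$. Then $|Q|\leq e-1$.
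\end{lemma}
\begin{IEEEproof}
Scale $u$ so that one entry equals $1$. Let $T$ be the total number of entries of the vectors $\theta_x$ with $x\in Q$. For each such $x$, the equation expresses one entry of $\theta_x$ as a rational function of its other entries and of $u$. So all $T$ entries lie in a field generated over $\Q$ by $T-|Q|+e-1$ elements. They are algebraically independent, hence $T\leq T-|Q|+e-1$.
\end{IEEEproof}

Let $S$ be the set of survivors of the last group. Suppose that a nonzero $g^*\in\R^m$ is orthogonal to every $\Gamma_i$. We show that $|S|\leq r+m-1$.

An \emph{input} is a choice of $g_1,\dots,g_{k'}$. It \emph{silences} a level or a window if all survivors there send zero. A linear form is a combination of given forms exactly when it vanishes on their common kernel. Therefore the sums of the inputs that silence window $i$ form the space $\Gamma_i^\perp$. For each $i$, fix an input with sum $g^*$ that silences window $i$, and call it \emph{input $i$}. Unless stated otherwise, the polynomials, state, and views of level $i$ are evaluated on input $i$, and $P$ is evaluated on input~$1$.

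\noindent{\it 1. Deficits.} Fix $i\geq1$. Since $\sum_AF_{i,A}(0)=g^*$, we can choose a label $A_i$ with $F_{i,A_i}(0)\neq0$. Call a class of level $i$ \emph{null} if its view is zero. Every null marker belongs to $A_i$, since the other markers see $F_{i,A_i}$. Every null bulk class is a root of $F_{i,A_i}$, so there are at most $z_i(A_i)$ of them.

Let $s_i$ be the number of survivors in the null classes of level $i$, and put
\[
\Delta_i=w_i\omega_i(A_i)-s_i.
\]
If there are $a$ null markers and $c$ null bulk classes, containing $f$ stragglers in all, then~\eqref{eq:z} gives
\begin{equation}\label{eq:deficit}
\Delta_i=10w_i(|A_i|-a)+w_i(z_i(A_i)-c)+f .
\end{equation}
All three terms are nonnegative. Call level $i$ \emph{settled} if $\Delta_i<7w_i/2$, and \emph{tight} if $\Delta_i<w_i/2$.

\noindent{\it 2. A settled level has only one active label.} We claim that if level $i$ is settled, then on \emph{every} input that silences level $i$,
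\begin{equation}\label{eq:settled}
F_{i,A}=0\quad\text{for all labels }A\neq A_i .
\end{equation}
By~\eqref{eq:deficit}, every marker in $A_i$ has more than $6w_i$ survivors. Moreover, at least $z_i(A_i)-6$ bulk classes have at least $w_i/2$ survivors each, since otherwise the last two terms of~\eqref{eq:deficit} would sum to at least $7w_i/2$.

Take any input that silences level $i$. On this input, a bulk view is the image under a rational matrix of the state, which has at most $\tau\leq w_i/2$ entries. A marker view is such an image of the state and $P^+$, which have at most $\tau+w<6w_i$ entries. By Lemma~\ref{lem:generic}, all classes named in the previous paragraph have zero view on this input.

If $A\not\supseteq A_i$, some marker in $A_i$ sees $F_{i,A}$, and so $F_{i,A}=0$. If $A\supsetneq A_i$, then $\omega_i(A)\leq\omega_i(A_i)+3$ by~\eqref{eq:omega}, and hence $z_i(A)\leq z_i(A_i)-7$. The polynomial $F_{i,A}$ has degree at most $z_i(A)$ and at least $z_i(A_i)-6$ roots, so it is zero. This proves~\eqref{eq:settled}.

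\noindent{\it 3. Adjacent settled levels agree.} Let $\alpha_i$ and $\beta_i$ be the values of $\one_{X_i}$ and $\one_{X_{i+1}}$ on the datasets with label $A_i$ in level $i$. Then $\omega_i(A_i)=b_i+\alpha_i-2\beta_i$ and $\beta_J=0$.

Suppose that $i\geq2$ and that levels $i-1$ and $i$ are settled. Input $i$ silences both, and $X_i$ is a union of label sets in both. Applying~\eqref{eq:settled} to each of the two levels on this input gives
\[
\alpha_ig^*=\sum_{j\in X_i}g_j=\beta_{i-1}g^* .
\]
Hence $\alpha_i=\beta_{i-1}$.

For the core, put $\beta_0=\alpha_1$ if level $1$ is settled, and $\beta_0=0$ otherwise. If $\beta_0=1$, then $A_1$ contains one of the first two markers. That marker is null by~\eqref{eq:deficit}, so $P^+=0$. In either case,
\begin{equation}\label{eq:degP}
\deg P<m+r_0-w\beta_0 .
\end{equation}

\noindent{\it 4. Survivors outside the null classes.} If level $i$ is tight, then~\eqref{eq:deficit} shows that it has exactly $z_i(A_i)$ null bulk classes. It is also settled, so its only nonzero polynomial is
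\[
F_{i,A_i}(t)=g^*\prod_{\text{null bulk classes }c}(1-t/c).
\]
Thus the state of a tight level is the image of $g^*$ under a rational matrix.

Let $s_0$ be the number of survivors in the core. The polynomial $P$ vanishes at each of them, and it is nonzero because its values at $-1,\dots,-m$ form $g^*$. Write $P(t)=\widetilde P(t)\prod_x(t-x)$, where $x$ runs over these survivors. By~\eqref{eq:degP}, $\widetilde P$ is described by $m+r_0-w\beta_0-s_0$ coefficients.

Let $u$ list these coefficients and the states of the levels that are not tight. Then $u\neq0$. The vectors $g^*$ and $P^+$, and therefore the views in all levels, are images of $u$ under rational matrices. Put $\varepsilon_i=0$ if level $i$ is tight, and $\varepsilon_i=1$ otherwise. We apply Lemma~\ref{lem:generic} once, to the survivors in the non-null classes of all levels together. Their number is at most
\[
m+r_0-w\beta_0-s_0+\tau\sum_{i=1}^J\varepsilon_i-1 .
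\]

\noindent{\it 5. The total count.} Add the $s_0$ survivors of the core and the $s_i=w_i(b_i+\alpha_i-2\beta_i)-\Delta_i$ survivors in the null classes of each level. Using~\eqref{eq:digits}, $w_{i+1}=2w_i$, and $\beta_J=0$, we get
\begin{multline}\label{eq:count}
|S|\leq r+m-1+\sum_{i=1}^Jw_i(\alpha_i-\beta_{i-1})\\
-\sum_{i=1}^J(\Delta_i-\tau\varepsilon_i).
\end{multline}
Since $\tau\leq w_i/2$, every term $\Delta_i-\tau\varepsilon_i$ is nonnegative, and it is at least $3w_i$ if level $i$ is not settled.

The $i$-th term of the first sum is at most $w_i$. By Step~3, it can be positive only if level $i$ is not settled, or if $i\geq2$ and level $i-1$ is not settled. Charge each positive term to such a level. A level $i$ that is not settled is charged at most $w_i+w_{i+1}=3w_i$. The first sum in~\eqref{eq:count} is therefore at most the second, and $|S|\leq r+m-1$. \hfill$\blacksquare$

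\section{Proof of Theorem~\ref{thm:any}}
\label{app:any}
Let $G\in\R^{K\times N}$ generate the code, and put $t=N-\delta+1$. Any $t$ columns of $G$ have rank $K$. Form $p-1$ repetition groups with $G$, and a last group with $n'$, $k'$, and $h$ as in~\eqref{eq:h}. With at most $\delta-1$ stragglers, at least $t$ positions are intact in all repetition groups. The server picks $K$ of them with independent columns, adds across the groups, and solves one system. This uses $(p-1)K$ messages. We now construct the code of the last group.

\noindent{\it 1. Placement:} Take a rooted binary tree with $r$ nodes and depth $\lfloor\log_2r\rfloor$. Add a vertex $o$, and join the root to $o$ by its \emph{parent edge}. From the leaves upward, define integers $0\leq y_v<h$ and $a_v$ for each node $v$ by
\begin{equation}\label{eq:tree}
(a_v+1)h=k'+y_v-\sum_{u\text{ child of }v}y_u .
\end{equation}
The right side is positive because $k'>2h$, so $a_v\geq0$. Add $a_v$ parallel edges between $v$ and $o$. Summing~\eqref{eq:tree} and using~\eqref{eq:h} gives
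\[
h\sum_v(a_v+1)=n'h+y_{\mathrm{root}} .
\]
Hence $y_{\mathrm{root}}=0$, and the graph has exactly $n'$ edges. We identify them with the workers. Every cycle consists of two edges at $o$ and a path in the tree, so it has at most $2\lfloor\log_2r\rfloor+2$ edges.

From the root downward, each node $v$ distributes the $k'$ datasets among its incident edges. It gives $h-y_v$ datasets to its parent edge, avoiding the $y_v$ datasets that its parent gave to that edge. It gives $y_u$ datasets to the edge of each child $u$, and $h$ datasets to each of its $a_v$ added edges. By~\eqref{eq:tree}, these numbers sum to $k'$. A worker omits the datasets given to its edge, of which there are exactly $h$.

For a fixed dataset $j$, each of the $r$ nodes selects one incident edge, and no edge is selected twice. A walk that follows the selections never backtracks in the tree, so it reaches $o$. Thus the workers that omit $j$ form a spanning tree $T_j$.

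\noindent{\it 2. Encoding:} Orient the edges arbitrarily. The cycle space, spanned by the signed indicator vectors of the cycles, has dimension $n'-r=N$. Let the rows of $H\in\R^{N\times n'}$ be a basis of it. No nonzero vector of this space is supported on a tree, so the $N$ columns of $H$ outside $T_j$ are independent.

Let $\Xi=\operatorname{diag}(\xi_1,\dots,\xi_N)$ be the rescaling. There is a unique $f^{(j)}\in\R^{n'}$ that vanishes on $T_j$ and satisfies $Hf^{(j)}=\Xi G^\top g_j$. Worker $e$ sends the $e$-th entry of $f=\sum_jf^{(j)}$, which involves only datasets that it holds. We have $Hf=\Xi G^\top g$.

\noindent{\it 3. Decoding:} Deleting an edge lowers the dimension of the cycle space by at most one. Hence the survivors contain $t$ linearly independent cycles. Write their signed indicator vectors as the rows of $\Lambda H$, where $\Lambda\in\R^{t\times N}$ has rank $t$. The signed sums of the messages around these cycles are the entries of $\Lambda\Xi G^\top g$.

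Let $I$ index $t$ independent columns of $\Lambda$. When $\xi$ is the indicator vector of $I$, the matrix $\Lambda\Xi G^\top$ equals $\Lambda_IG_I^\top$, which has rank $K$. So some $K\times K$ minor of $\Lambda\Xi G^\top$ is a nonzero polynomial in $\xi$. There are finitely many straggler sets, and hence almost every $\xi$ makes all the corresponding minors nonzero.

For such $\xi$, the server sums around the $K$ cycles that index the minor and solves one $K\times K$ system for $g$. It reads at most $K(2\lfloor\log_2r\rfloor+2)$ messages from the last group. Adding the $(p-1)K$ messages of the repetition groups gives the stated bound. \hfill$\blacksquare$

\end{document}
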